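# Optimal order of output tracking based on a linear extended observer with time-varying gains

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wang, Chen and Yuan gave a tracking bound of order $\sqrt\varepsilon$ for a sliding mode controller based on a high-gain extended observer. We determine the best order that their structure allows. The plant has order $n\ge2$ and a known input gain, the measurement is noise-free, and the derivative of the total uncertainty is bounded. The observer is linear with $n+1$ states, and the sliding surface is fixed. The $i$th observer gain is $O(\varepsilon^{-i})$ and may vary on the time scale $\varepsilon$, but not faster. With constant gains, the best order of the worst-case steady output error is $\varepsilon^2$. With time-varying gains it is exactly $\varepsilon^{n+1/2}$, and two periodic gains attain it. All attainable pairs of tracking and estimation orders are found. The results for time-varying gains also hold for the usual linear disturbance rejection law.

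*Keywords:* extended observer, periodic gain, tracking error, lower bound, Liouville's formula

## 1. Introduction

An extended observer estimates the state of a plant together with its total uncertainty [2]. In [1], such an observer is driven by the tracking error, a sliding variable is formed from its states, and a tracking bound $k_p\sqrt\varepsilon$ is stated. Sliding mode control with a high-gain observer had been studied in [3]. For linear extended observers with constant gains and linear feedback, the standard estimation and tracking errors are of order $\varepsilon$ [4, 5]. Accuracy can be improved by adding observer states [6], by increasing the gain with time [7], or by using discontinuous injection [8]. However, each of these changes the structure of the observer or the size of its gains. They do not tell how accurate the original structure can be.

This paper answers that question for the class of gains defined in Section 2. Constant gains cannot give a tracking order better than $\varepsilon^2$. Periodic gains of the same size give $\varepsilon^{n+1/2}$, and no gains in the class do better. More precisely, a steady tracking error $O(\varepsilon^p)$ and a steady estimation error $O(\varepsilon^q)$ can be guaranteed together if and only if
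$$q\le1,\qquad p\le n+\tfrac12,\qquad p+q\le n+1 .$$
The half-integer comes from a conflict in the first observer gain. By Liouville's formula, this gain alone makes the error dynamics contract volume, but it also feeds the estimation error into the slow motion. To our knowledge, both the improvement by periodic gains and the matching lower bound are new.

Periodic coefficients have been used to stabilize linear systems [9, 10] and to move their zeros [11]. The idea of spreading a single damping term over all directions by a volume-preserving motion comes from this line of work, see [9, 12]. Our construction of that motion uses results on Lie semigroups [13–15]. For discrete-time linear plants and controllers of unrestricted order, time variation does not improve the rejection of bounded disturbances [16]. The improvement obtained here is for a fixed structure.

## 2. Problem analysis

Consider the plant of [1],
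$$x^{(n)}=f(x,\dot x,\dots,x^{(n-1)},t)+bu,\qquad y=x, \tag{1}$$
where $n\ge2$ and $b\neq0$ is known. Let $y_d$ be the reference and put $m=n+1$. Define $e_i=x^{(i-1)}-y_d^{(i-1)}$ for $i\le n$, and $e_m=f-y_d^{(n)}$. Then
$$\dot e_i=e_{i+1}\ \ (i<n),\qquad \dot e_n=e_m+bu,\qquad \dot e_m=-w. \tag{2}$$
Only $e_1$ is measured. As in [1], we assume $|w|\le M$ along the solution, with $M>0$. Every measurable $w$ with this bound arises from $y_d=0$ and a Lipschitz function $f(t)$.

With $\delta=\hat e-e$, the extended observer is
$$\dot{\hat e}_i=\hat e_{i+1}-l_i\delta_1\ \ (i<n),\qquad \dot{\hat e}_n=\hat e_m-l_n\delta_1+bu,\qquad \dot{\hat e}_m=-l_m\delta_1, \tag{3}$$
where $l_i(t)=\varepsilon^{-i}h_i(t/\varepsilon)$ and $0<\varepsilon\le1$. Fix $H>0$. The gains are *admissible* if $h_i\in W^{m-i,\infty}(0,\infty)$ and
$$|h_i^{(j)}|\le H,\qquad 1\le i\le m,\quad 0\le j\le m-i. \tag{4}$$
The functions $h_i$ may depend on $\varepsilon$ and need not be periodic. The gains of [1] are constants.

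Fix a Hurwitz polynomial $s^r+a_rs^{r-1}+\dots+a_1$, independent of $\varepsilon$, and put $a_{r+1}=1$. Two controllers are considered. The first is that of [1], with $r=n-1$ and $U_0>0$:
$$\sigma=\sum_{i=1}^na_i\hat e_i,\qquad bu=-U_0\operatorname{sign}\sigma+\sum_{i=1}^na_i(l_i\delta_1-\hat e_{i+1}). \tag{5}$$
For any gains it gives $\dot\sigma=-U_0\operatorname{sign}\sigma$, so Filippov solutions reach $\sigma=0$ in finite time. The second is the usual linear law, with $r=n$:
$$bu=-\hat e_m-\sum_{i=1}^na_i\hat e_i. \tag{6}$$

Let $\tau=t/\varepsilon$, let a prime denote $d/d\tau$, and put $\delta_i=\varepsilon^{m+1-i}\eta_i$. Then
$$\eta_i'=\eta_{i+1}-h_i\eta_1\ \ (i<m),\qquad \eta_m'=w-h_m\eta_1. \tag{7}$$
Let $\xi=(\hat e_1,\dots,\hat e_r)^T$. Under (6), and under (5) once $\sigma=0$,
$$\dot\xi=\tilde A\xi-(l_1,\dots,l_r)^T\delta_1,\qquad e_1=\xi_1-\delta_1. \tag{8}$$
Here $\tilde A$ is the companion matrix with ones on the superdiagonal and last row $(-a_1,\dots,-a_r)$. The worst-case steady tracking and estimation errors are
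$$\mathcal E=\sup\,\limsup_{t\to\infty}|e_1(t)|,\qquad \mathcal D=\sup\,\limsup_{t\to\infty}\|\delta(t)\|,$$
where the suprema are over all initial states and all $|w|\le M$.

We write $\mathbf 1_j$ for the $j$th unit column and $\langle\cdot\rangle$ for the mean over a period. The positive constants $c,C$ may change from line to line. They may depend on $n$, the $a_i$ and $H$, but never on $\varepsilon$ or $M$.

The *gain* from an input $d$ to an output $p$ of an exponentially stable linear system means the induced supremum norm. If it is at most $\theta$, then $\limsup|p|\le\theta\limsup|d|$. If in addition $|d|\le d_0+\kappa|p|$ with $\kappa\theta\le\frac12$, the usual small-gain argument gives $\limsup|d|\le2d_0$.

**Proposition 1:** Let the gains be constant and admissible, with $\mathcal D<\infty$. For either controller,
$$\mathcal E\ge\frac{a_n}{a_1(1+H)^2}\,M\varepsilon^2 .$$
If the constants $h_i$ are also independent of $\varepsilon$, then controller (5) gives $\mathcal E=O(M\varepsilon^2)$ and $\mathcal D=O(M\varepsilon)$.

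*Proof:* System (7) is controllable, so $\mathcal D<\infty$ implies that $p(s)=s^m+h_1s^{m-1}+\dots+h_m$ is Hurwitz. For $w=M$, the equilibrium of (7), (8) has
$$e_1=-\frac{M}{a_1l_m}\sum_{i=1}^{r+1}a_il_{i-1},\qquad l_0=1.$$
All terms of the sum are positive. Hence $\mathcal E\ge(a_n/a_1)M\varepsilon^2h_{m-2}/h_m$.

The ratio $h_{m-2}/h_m$ is the coefficient of $s^2$ in $p(s)/p(0)$. This polynomial is a product of real factors with nonnegative coefficients and constant term 1, and one factor can be taken quadratic. All roots have modulus at most $1+H$, so the coefficient is at least $(1+H)^{-2}$.

For fixed $h_i$, (7) gives $\limsup\|\eta\|=O(M)$. Under (5), the inputs $l_i\delta_1$ of (8) are then $O(M\varepsilon^{m-i})$ with $i\le m-2$. The upper bounds follow. ∎

## 3. Design of extended observer

Let $N$ be the $m\times m$ matrix with ones on the superdiagonal, and put
$$K=\mathbf 1_m\mathbf 1_1^T,\qquad P=\mathbf 1_1\mathbf 1_1^T,\qquad A_\pm=N\pm K.$$
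For odd $m$, let $G=SL(m,\mathbb R)$. For even $m$, let $G$ be the symplectic group of the form $\omega(x,y)=\sum_i(-1)^ix_iy_{m+1-i}$. Direct substitution shows that $N$ and $K$ lie in the Lie algebra of $G$. Three published facts are used.

- **(F1)** For $m\ge3$, the matrices $N$ and $K$ generate the Lie algebra of $G$ [13, Proposition 2.5].
- **(F2)** If a family generates the Lie algebra of a connected Lie group, its positive-time exponentials generate a semigroup with nonempty interior [14].
- **(F3)** Let $S$ be a proper subsemigroup with nonempty interior in a connected noncompact simple Lie group with finite centre. Then some nontrivial flag manifold of the group has a compact $S$-invariant subset, with nonempty interior, that lies in an open Bruhat cell [15].

The use of (F3) to prove controllability follows [17].

**Lemma 1:** Every element of $G$ is a finite product of matrices $e^{tA_+}$ and $e^{tA_-}$ with $t>0$.

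*Proof:* Let $S$ be the semigroup of these products. It has nonempty interior by (F1) and (F2). Suppose $S\ne G$.

The flag manifolds of $G$ consist of flags of subspaces, which are isotropic when $m$ is even. An open Bruhat cell consists of the flags transversal to a fixed flag. Apply (F3) and project to one member of the flag. This gives the following objects:

- an integer $q$ with $1\le q<m$, and $q\le m/2$ if $m$ is even;
- a compact $S$-invariant set $\mathcal C$ with nonempty interior in the manifold of (isotropic) $q$-dimensional subspaces;
- a subspace $W$ of dimension $m-q$ with $V\cap W=0$ for all $V\in\mathcal C$.

Take $A=N+(-1)^qK$. Its characteristic polynomial is $s^m-(-1)^q$. Thus $e^{\pm i\pi q/m}$ is a nonreal pair of eigenvalues, exactly $q-1$ eigenvalues have larger real part, and the rest have smaller real part. Let $\Pi$ be the real invariant plane of the pair, and let $U$ be the real invariant subspace of the $q-1$ eigenvalues.

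If $m$ is even, each subspace $U\oplus\mathbb Rv$ with $0\ne v\in\Pi$ is isotropic. Indeed, eigenvectors are $\omega$-orthogonal unless their eigenvalues add to zero. The real parts are positive on $U$ and nonnegative on $\Pi$, because $q\le m/2$.

In $\bigwedge^q\mathbb R^m$, the eigenvalues of $A$ with largest real part are exactly those on the plane $(\bigwedge^{q-1}U)\wedge\Pi$. On this plane $e^{tA}$ is a scalar times a rotation with nonzero speed. The spectral projection of the Plücker vector of $V$ to this plane is nonzero for $V=U\oplus\mathbb Rv$. By analyticity and connectedness, it is nonzero for some $V\in\mathcal C$.

For this $V$, the subspaces $e^{tA}V$ accumulate at every $U\oplus\mathbb Rv$ as $t\to\infty$. All these subspaces therefore belong to $\mathcal C$. Their union $U\oplus\Pi$ has dimension $q+1$, so it contains a nonzero vector of $W$. This is a contradiction. ∎

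**Lemma 2:** There are a piecewise constant function $k$ with values $\pm1$ and a smooth function $\rho$, with a common period $T$, such that the solution of $X'=(N-kK)X$, $X(0)=I$, satisfies
$$X(T)=I,\qquad \langle\rho\,\mathbf 1_1^TX\rangle=0,\qquad B:=\langle\rho\,X^{-1}PX\rangle\ \text{ has its spectrum in }\operatorname{Re}s>0. \tag{9}$$

*Proof:* The group $G$ contains signed permutation matrices $g_1,\dots,g_{2m}$ whose first rows are the $2m$ vectors $\pm\mathbf 1_j^T$. For even $m$, they are obtained by permuting the symplectic coordinate planes and making quarter turns in them.

Apply Lemma 1 to $g_1,\ g_2g_1^{-1},\dots,\ g_{2m}g_{2m-1}^{-1},\ g_{2m}^{-1}$ and concatenate the switching patterns. This gives $k$ on an interval $[0,T]$ such that $X(\tau_j)=g_j$ at some times $\tau_j$, and $X(T)=I$. Extend $k$ periodically.

The continuous periodic function $\Psi=(\mathbf 1_1^TX,\ X^{-1}PX)$ satisfies $\sum_j\Psi(\tau_j)=(0,2I)$. The means $\langle\rho\Psi\rangle$, for smooth $T$-periodic $\rho$, form a finite-dimensional linear space, which is closed. Narrow bumps show that it contains each $\Psi(\tau_j)$. Hence it contains $(0,I)$. ∎

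Take any $k,\rho$ as in Lemma 2, and select the gains
$$h_1=\gamma\rho(\tau),\qquad h_2=\dots=h_n=0,\qquad h_m=k(\tau),\qquad 0<\gamma\le1. \tag{10}$$
They satisfy (4) with a bound $H_0$ independent of $\gamma$. If $H<H_0$, replace $\varepsilon$ by $\varepsilon H_0/H$ in the design. The gains are then admissible, and only the constants below change.

**Theorem 1:** There is $\gamma_0\in(0,1]$ such that the observer (3), (10) has exponentially stable error dynamics for $\gamma\le\gamma_0$. Moreover:

1) The gain from $w$ to $\delta_i$ is at most $C\varepsilon^{m+1-i}/\gamma$.

2) One can write $l_1\delta_1=\dot\mu+\nu$, where the gains from $w$ to $\mu$ and $\nu$ are at most $C\varepsilon^{n+1}$ and $C\gamma\varepsilon^n$.

Here $C$ does not depend on $\gamma$.

*Proof:* System (7) is $\eta'=(N-kK-\gamma\rho P)\eta+d$ with $d=w\mathbf 1_m$. We allow a general vector $d$ for later use. With $\eta=X\zeta$,
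$$\zeta'=-\gamma\rho X^{-1}PX\,\zeta+X^{-1}d. \tag{11}$$
The transition matrix over one period is $I-\gamma TB+O(\gamma^2)$. Choose $Q>0$ with $B^TQ+QB=I$. For small $\gamma$, this transition matrix has norm at most $1-c\gamma$ in the norm defined by $Q$. Therefore the transition matrix of (11) is bounded by $Ce^{-c\gamma(\tau-\tau_0)}$.

It follows that the gain from $d$ to $\zeta$ is at most $C/\gamma$, which proves 1). By (11), the gain from $d$ to $\zeta'$ is at most $C$.

By (9), the row $\psi(\tau)=\int_0^\tau\rho\,\mathbf 1_1^TX$ is periodic, and
$$\rho\eta_1=\psi'\zeta=(\psi\zeta)'-\psi\zeta'. \tag{12}$$
Since $l_1\delta_1=\gamma\varepsilon^n\rho\eta_1$, conclusion 2) holds with $\mu=\gamma\varepsilon^{n+1}\psi\zeta$ and $\nu=-\gamma\varepsilon^n\psi\zeta'$. ∎

Thus the only injection that enters (8) is, up to a small remainder, the derivative of a small signal.

## 4. Controller design

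The controllers (5) and (6) need no modification.

**Theorem 2:** Use the gains (10) with $\sqrt\varepsilon\le\gamma\le\gamma_0$, and either controller.

1) If $|w|\le M$, then
$$\mathcal E\le CM\gamma\varepsilon^n,\qquad \mathcal D\le\frac{CM\varepsilon}{\gamma},\qquad \limsup_{t\to\infty}|e_1^{(j)}|\le\frac{CM\varepsilon^{n+1-j}}{\gamma}\quad(1\le j\le n). \tag{13}$$

2) Instead of a bound on $w$, assume that $f$ is globally Lipschitz in all its arguments, with constant $L$ in the $\ell^1$ norm. Assume also $|y_d^{(j)}|\le Y$ for $1\le j\le n+1$. Then, for $\varepsilon$ small enough in terms of $L$, every solution obeys the steady bounds (13) with $M=2(L+nLY+Y)$.

*Proof:* 1) Equation (8) reads $\dot\xi=\tilde A\xi-(\dot\mu+\nu)\mathbf 1_1$. For $\bar\xi=\xi+\mu\mathbf 1_1$ we obtain
$$\dot{\bar\xi}=\tilde A\bar\xi-\mu\tilde A\mathbf 1_1-\nu\mathbf 1_1 .$$
Since $\tilde A$ is fixed and Hurwitz, Theorem 1 bounds the gain from $w$ to $\xi$ by $C(\varepsilon^{n+1}+\gamma\varepsilon^n)\le C\gamma\varepsilon^n$. The gain to $\delta_1$ is at most $C\varepsilon^{n+1}/\gamma\le C\gamma\varepsilon^n$. This proves the bound on $\mathcal E$. The bound on $\mathcal D$ follows from Theorem 1.

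For $j<n$ we have $e_1^{(j)}=\hat e_{j+1}-\delta_{j+1}$, and $\hat e_{j+1}$ is a fixed linear function of $\xi$. Since $l_n=0$, we also have $e_1^{(n)}=\dot{\hat e}_n-\delta_m$. Here $\dot{\hat e}_n$ is a fixed linear function of $\dot\xi$, whose gain is at most $C\varepsilon^n$. Hence the gain from $w$ to $e_1^{(j)}$ is at most $C\varepsilon^{n+1-j}/\gamma$.

2) The closed loop has linear growth, so solutions exist for all time. Almost everywhere along a solution,
$$|w|\le L+nLY+Y+L\sum_{j=1}^n|e_1^{(j)}|.$$
The gain from $w$ to the sum is at most $C\varepsilon/\gamma\le C\sqrt\varepsilon$. For $CL\sqrt\varepsilon\le\frac12$, the small-gain argument gives $\limsup|w|\le M$, and the gain bounds above apply. ∎

The choice $\gamma=\gamma_0$ gives $\mathcal E=O(\varepsilon^n)$ and keeps $\mathcal D=O(\varepsilon)$. The choice $\gamma=\sqrt\varepsilon$ gives $\mathcal E=O(\varepsilon^{n+1/2})$ and $\mathcal D=O(\sqrt\varepsilon)$.

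## 5. Lower bound analysis

**Theorem 3:** There are $c,\varepsilon_0>0$, depending only on $n$, the $a_i$ and $H$, with the following property. For $\varepsilon\le\varepsilon_0$, either controller, and all admissible gains with $\mathcal D<\infty$,
$$\mathcal D\ge\frac{M\varepsilon}{H},\qquad \mathcal E\ge cM\varepsilon^{n+1/2},\qquad \mathcal E\,\mathcal D\ge cM^2\varepsilon^{n+1}. \tag{14}$$

*Proof:* By linearity, take $M=1$. By (8), $\mathcal E$ is finite. With $z=\xi/\varepsilon^m$,
$$z'=\varepsilon\tilde Az-v\eta_1,\qquad v=\Big(h_1,\frac{h_2}{\varepsilon},\dots,\frac{h_r}{\varepsilon^{r-1}}\Big)^T,\qquad e_1=\varepsilon^m(z_1-\eta_1). \tag{15}$$
Put $R=1+\mathcal E/\varepsilon^m$ and $\|\varphi\|_m=\max_{0\le j\le m}\|\varphi^{(j)}\|_\infty$.

We shall twice use an elementary fact. For vectors $p_j\in\mathbb R^d$, there are signs such that
$$\Big\|\sum\pm p_j\Big\|\ge d^{-1}\sum\|p_j\|. \tag{16}$$
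To see this, align the signs in the coordinate with the largest sum of absolute values.

*Step 1: steady bounds give uniform bounds.* Let $p$ be a scalar output whose worst-case limit superior is less than $\theta$. Then there is $\tau_0$ such that every solution starting from rest at or after $\tau_0$ satisfies
$$|p(\tau)|\le\theta\sup_{[\tau_0,\tau]}|w|.$$
Otherwise there are disjoint intervals tending to infinity, each carrying an input $|w_j|\le1$ whose response from rest exceeds $\theta$ in modulus at the right endpoint. Concatenate the inputs $\pm w_j$. Choose each sign so that the new response and the response to the earlier pieces have the same sign at that endpoint. Then $\limsup|p|\ge\theta$, a contradiction.

Fix such a $\tau_0$ for $p=z_1-\eta_1$ and $\theta=R$.

*Step 2: the disturbance can prescribe $\eta_1$.* With $\eta_{m+1}:=w$, system (7) is equivalent to
$$\eta_{i+1}=\eta_1^{(i)}+\sum_{j=1}^i(h_j\eta_1)^{(i-j)},\qquad 1\le i\le m. \tag{17}$$
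By (4), this is a unit triangular relation with bounded coefficients between $(\eta_1,\dots,\eta_{m+1})$ and $(\eta_1,\eta_1',\dots,\eta_1^{(m)})$. Its inverse is also bounded. There are three consequences.

(i) Every $\varphi\in W^{m,\infty}$ supported in $[\tau_0,\infty)$ equals $\eta_1$ for a solution from rest with $|w|\le C\|\varphi\|_m$. This solution has $\eta=0$ outside the support of $\varphi$.

(ii) On any interval of length 1, an input $|w|\le1$ can steer $\eta$ from zero to any vector of norm at most $c$. This follows by Hermite interpolation.

(iii) Extend a solution from rest, with $|w|\le1$, by zero to the past. On every half-line $(-\infty,\tau]$,
$$\|\eta_1\|_m+\sup\|\eta\|\le C(1+\sup|\eta_1|).$$
Indeed, (17) gives $\|\eta_1^{(m)}\|_\infty\le1+C\max_{j<m}\|\eta_1^{(j)}\|_\infty$. The intermediate derivatives are absorbed by the half-line inequality $\|\varphi^{(j)}\|_\infty\le\kappa\|\varphi^{(m)}\|_\infty+C_\kappa\|\varphi\|_\infty$, valid for $j<m$ and every $\kappa>0$.

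*Step 3: accurate tracking forces weak damping.* Let $\mathcal I=[s_0,s_0+1/\varepsilon]$ with $s_0\ge\tau_0$, and let $\Gamma(\tau)=e^{\varepsilon(\tau-s_0)\tilde A}$. For $\varphi$ supported in $\mathcal I$, define
$$\Lambda(\varphi)=\int\Gamma^{-1}v\,\varphi\,d\tau\in\mathbb R^r.$$
After the end of $\mathcal I$, the solution in (i) has $\eta=0$ and $z=-\Gamma\Lambda(\varphi)$. Step 1 gives
$$|\mathbf 1_1^Te^{t\tilde A}\Lambda(\varphi)|\le CR\|\varphi\|_m\qquad\text{for all }t\ge1.$$
The pair $(\tilde A,\mathbf 1_1^T)$ is observable, so $\|\Lambda(\varphi)\|\le CR\|\varphi\|_m$.

For an interval $W\subset\mathcal I$, let $\alpha(W)$ be the supremum of $\|\Lambda(\varphi)\|$ over $\varphi$ supported in $W$ with $\|\varphi\|_m\le1$. Suppose the intervals $W_j\subset\mathcal I$ have disjoint interiors. Add near-maximizers with the signs given by (16). The sum still has norm at most 1, so
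$$\sum_j\alpha(W_j)\le CR. \tag{18}$$

The entries of $\Gamma$ and their first $m$ derivatives are bounded on $\mathcal I$. Since $h_1=\mathbf 1_1^T\Gamma\,\Gamma^{-1}v$, every $\varphi$ supported in $W$ satisfies
$$\Big|\int h_1\varphi\Big|=\Big|\sum_i\Lambda_i(\Gamma_{1i}\varphi)\Big|\le C\alpha(W)\|\varphi\|_m .$$
Take for $\varphi$ a cutoff equal to 1 on $[s+1,s'-1]$ and supported in $[s,s']$. Using $|h_1|\le H$ near the endpoints, we get
$$\Big|\int_s^{s'}h_1\Big|\le C(1+\alpha(W))\qquad\text{for all }[s,s']\subset W. \tag{19}$$
Apply (18) and (19) with $W=\mathcal I$ on consecutive intervals. This yields
$$\bar h:=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau h_1\le CR\varepsilon. \tag{20}$$

*Step 4: accurate estimation requires damping.* Let $\theta>\mathcal D/\varepsilon$ and $0<\kappa<1/\theta$. Since $\delta_m=\varepsilon\eta_m$, Step 1 applies to the output $\eta_m$ with this $\theta$. The free solutions of (7) are bounded, because $\mathcal D<\infty$.

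Close (7) with $w=\kappa\eta_m$ from the starting time given by Step 1. On every finite interval,
$$\sup|\eta_m|\le C_0+\kappa\theta\sup|\eta_m|,$$
where $C_0$ does not depend on the interval. Hence $w$ is bounded, and then so is $\eta$.

All solutions of this closed system are therefore bounded. Its trace is $\kappa-h_1$, so Liouville's formula gives $\bar h\ge\kappa$. Consequently
$$\mathcal D\,\bar h\ge\varepsilon. \tag{21}$$
Since $\bar h\le H$, the first inequality of (14) follows.

*Step 5: weak damping permits resonance.* Let $J=\lfloor\varepsilon^{-1/2}\rfloor$. We show that $R\ge cJ$. We may assume $R\le\beta J$, where the constant $\beta\in(0,1)$ is fixed below.

The interval $\mathcal I$ contains $J$ consecutive intervals of length $J$. By (18), one of them, $W=[s,s+J]$, has $\alpha(W)\le C\beta$.

Consider any solution from rest at $s$ with $|w|\le1$, and put $Z=\sup_W|\eta_1|$. Fix $\tau\in W$ and $\ell\in(0,1)$. Choose a cutoff $\chi$ with values in $[0,1]$, equal to 1 before $\tau-\ell$ and to 0 after $\tau$, with $\|\chi\|_m\le C\ell^{-m}$. By (15),
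$$z_1(\tau)=-\mathbf 1_1^T\Gamma(\tau)\Lambda(\chi\eta_1)-\int_{\tau-\ell}^{\tau}\mathbf 1_1^Te^{\varepsilon(\tau-\tau_1)\tilde A}v(\tau_1)\,(1-\chi(\tau_1))\,\eta_1(\tau_1)\,d\tau_1 .$$
The function $\chi\eta_1$ is supported in $W$. By (iii), the first term is at most $C\beta\ell^{-m}(1+Z)$ in modulus.

Because $\tilde A$ is a companion matrix, the $(1,i)$ entry of $e^{t\tilde A}$ is $O(t^{i-1})$. This compensates for $|v_i|\le H\varepsilon^{1-i}$, so the integral is at most $C\ell Z$ in modulus.

Choose first $\ell$ and then $\beta$ so small that $|z_1|\le(1+Z)/2$ on $W$. Step 1 gives $Z\le R+(1+Z)/2$, so $Z\le3R$. By (iii), every such solution satisfies
$$\|\eta(s+J)\|\le CR. \tag{22}$$

Now let $\Phi$ be the transition matrix of (7). Liouville's formula and (19) give
$$\det\Phi(s+J,s+j)=\exp\Big(-\int_{s+j}^{s+J}h_1\Big)\ge c,\qquad 1\le j\le J.$$
Hence there are unit vectors $p_j$ with $\|\Phi(s+J,s+j)p_j\|\ge c$. By (ii), an input $|w_j|\le1$ supported in $[s+j-1,s+j]$ steers $\eta$ from zero to $cp_j$. Add these inputs with the signs given by (16). The resulting solution has $\|\eta(s+J)\|\ge cJ$, and (22) gives $R\ge cJ$.

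For small $\varepsilon$ we therefore have $R\ge2$ and
$$\mathcal E\ge\tfrac12\varepsilon^mR\ge c\,\varepsilon^{n+1/2}.$$
Finally, (20) and (21) give $R\mathcal D\ge c$, so $\mathcal E\mathcal D\ge c\,\varepsilon^{n+1}$. ∎

**Corollary:** Fix $H$, $M$ and either controller. A family of admissible gains with $\mathcal E=O(\varepsilon^p)$ and $\mathcal D=O(\varepsilon^q)$ as $\varepsilon\to0$ exists if and only if $q\le1$, $p\le n+\frac12$ and $p+q\le n+1$.

*Proof:* Necessity is Theorem 3. For sufficiency, use Theorem 2 with $\gamma=\sqrt\varepsilon$ if $q\le\frac12$, and with $\gamma=\min(\gamma_0,\varepsilon^{1-q})$ otherwise. ∎

The restriction to $n+1$ observer states cannot be dropped from Theorem 3. One more state removes the trade-off.

**Theorem 4:** Use the gains (10) with a sufficiently small fixed $\gamma$, and add the filter
$$\dot{\hat e}_0=-\frac\gamma\varepsilon\hat e_0+l_1\delta_1 .$$
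Replace $l_1\delta_1$ by $\dot{\hat e}_0$ in (3) and (5). If $|w|\le M$, either controller gives $\mathcal E=O(M\varepsilon^{n+1})$ and $\mathcal D=O(M\varepsilon)$.

*Proof:* Put $\eta_0=\hat e_0/\varepsilon^m$. Then $\eta_0'=-\gamma\eta_0+\gamma\rho\eta_1$, and (11) holds with $d=\gamma\eta_0\mathbf 1_1+w\mathbf 1_m$. By (12), the variable $\bar\eta_0=\eta_0-\gamma\psi\zeta$ satisfies
$$\bar\eta_0'=-\gamma\bar\eta_0-\gamma^2\psi\zeta-\gamma\psi\zeta'.$$
The gain from $d$ to $\eta_0$ is thus at most $C$, independently of $\gamma$. For $C\gamma\le\frac12$, the small-gain argument gives $\limsup\|d\|\le2M$.

Hence $\eta$ and $\eta_0$ are ultimately $O(M)$. Equation (8) becomes $\dot\xi=\tilde A\xi-\dot{\hat e}_0\mathbf 1_1$. The substitution $\bar\xi=\xi+\hat e_0\mathbf 1_1$ shows that $\xi$ is ultimately $O(M\varepsilon^{n+1})$, and so is $\delta_1$. ∎

## 6. Example

Let $n=2$, $b=1$ and $\sigma=\hat e_2+\hat e_1$. The tuning in [1] is $(h_1,h_2,h_3)=(6,11,6)$. With it, the transfer function from $w$ to $-e_1$ is
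$$\Big(1+\frac{6/\varepsilon}{s+1}\Big)\frac1{(s+1/\varepsilon)(s+2/\varepsilon)(s+3/\varepsilon)}.$$
Its impulse response is nonnegative, so $\mathcal E=M(\varepsilon^2+\varepsilon^3/6)$ exactly.

For this order, periodic gains can be found without Lemma 1. Let $k$ be the square wave equal to $-1$ on $[0,\theta)$ and to $+1$ on $[\theta,2\theta)$. With $D=\operatorname{diag}(1,-1,1)$ we have $A_-=-DA_+D$. Therefore
$$F:=X(2\theta)=De^{-\theta A_+}De^{\theta A_+},\qquad \operatorname{tr}F=4\Theta(\theta)\Theta(-\theta)-1,\qquad \Theta(\theta)=\sum_{j\ge0}\frac{\theta^{3j}}{(3j)!}.$$
Since $\Theta(0)=1$ and $\Theta(-2)<0$, the trace vanishes at some $\theta\in(0,2)$. Its value is about $1.763$.

Take $\eta^0\ne0$ such that both $\eta^0$ and $e^{\theta A_+}\eta^0$ have second component zero. Then $F\eta^0=\eta^0$. As $\det F=1$ and $\operatorname{tr}F=0$, the eigenvalues of $F$ are the three cube roots of unity $\lambda_j$. Thus $X(6\theta)=I$.

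Let $\pi^0F=\pi^0$ and $\pi^0\eta^0=1$. The functions $\phi=\mathbf 1_1^TX\eta^0$ and $\pi=\pi^0X^{-1}\mathbf 1_1$ have period $2\theta$. Choose a smooth $\rho$ of period $2\theta$ from the three linear equations
$$\langle\rho\rangle=3,\qquad\langle\rho\phi\rangle=0,\qquad\langle\rho\pi\phi\rangle=1 .$$

These equations are solvable because $1$, $\phi$ and $\pi\phi$ are linearly independent. Indeed, on $[0,\theta]$ the function $\phi$ is a combination of the $e^{\lambda_j\tau}$, with at least two nonzero terms since $\phi'(0)=0$. The function $\pi$ is a nonzero combination of the $e^{-\lambda_j\tau}$. The six differences $\lambda_i-\lambda_j$, $i\ne j$, are distinct and have modulus $\sqrt3$. So $\pi\phi$ contains an exponent absent from $1$ and $\phi$.

It remains to check (9) with $T=6\theta$. The row $\langle\rho\mathbf 1_1^TX\rangle$ is fixed by $F$, so it equals $\langle\rho\phi\rangle\pi^0=0$. The real matrix $B$ commutes with $F$. Its eigenvalues are therefore $\langle\rho\pi\phi\rangle=1$ and a conjugate pair. Since $\operatorname{tr}B=\langle\rho\rangle=3$, all have real part 1.

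With $\gamma=\sqrt\varepsilon$, the observer is
$$\dot{\hat e}_1=\hat e_2-\varepsilon^{-1/2}\rho(t/\varepsilon)\,\delta_1,\qquad \dot{\hat e}_2=\hat e_3+u,\qquad \dot{\hat e}_3=-\varepsilon^{-3}k(t/\varepsilon)\,\delta_1 .$$
By Theorems 2 and 3, controller (5) now has $\mathcal E$ of exact order $M\varepsilon^{5/2}$.

## 7. Conclusion

For a linear extended observer with $n+1$ states, a fixed sliding surface and admissible gains, the best order of the steady tracking error is $\varepsilon^2$ when the gains are constant and $\varepsilon^{n+1/2}$ when they may vary. Reaching the latter order forces an estimation error of order at least $\sqrt\varepsilon$. These are statements about orders as $\varepsilon\to0$. The constants have not been estimated, and transients and measurement noise have not been treated. The lower bounds do not cover nonlinear injection or gains that vary faster than (4) permits, and the optimal orders in those classes are not determined here.
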